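# Noise-induced permanent bistability in an excitable system with slowly fading positive feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive feedback can give a noisy excitable unit a low- and a high-activity state, but noise normally switches between them. We ask when the two are distinct stationary states, so that the unit keeps its long-time rate forever. We study Adler's equation with a minimal interevent interval and with event-triggered feedback composed of exponentials whose time scales are at least a large but finite $\tau$. If the weight of time scales beyond $t$ decays like $(\log t)^{-\beta}$ with $0<\beta<1$, the passage from low to high activity is a first-order phase transition. For a driving just below the deterministic bistable range and a short minimal interval, noise induces this transition: the stationary state is unique at a weak and at a strong noise intensity, and two states coexist at an intermediate one. If the weight is $o(1/\log t)$, as for every power law, the stationary state is unique on compact parts of the bistable region. The proof of coexistence uses neither a symmetry nor weak noise. It rests on a bound on slow fluctuations that holds for every $\tau\ge1$.

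## Introduction

Neurons, calcium stores and some lasers respond to fluctuations with stereotyped events, and these events often act back on the unit that produced them. In neurons the after-effects of a spike extend over many time scales [1]. When the feedback is positive, activity can sustain itself, and one may ask whether a single unit can store information in its rate.

Kromer, Pinto, Lindner and Schimansky-Geier [2], building on [3], studied a noisy phase oscillator with one exponentially decaying feedback variable. Their self-consistent theory has two stable solutions at intermediate noise, and their simulations show that the noise intensity shifts the occupation from one to the other. Similar switching was analysed in [4]. In these models the two states are metastable: they are two peaks of one stationary distribution. Here we ask whether fading feedback can turn them into separate stationary states, and whether noise can still be the cause.

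Results on processes with infinite memory do not decide this. Nonlinear Hawkes processes have a unique stationary state under contraction or first-moment conditions on the kernel [5,6]. Positive chains on a finite alphabet have one if the influence of the past is square summable, or slightly beyond that [7,8]. Bramson and Kalikow [9] gave the first example of non-uniqueness, and Berger, Hoffman and Sidoravicius [10] gave examples close to the square-summable border. The closest earlier result is Hulse's example [11], an attractive binary chain driven by a linear filter of its past; see also [12]. These examples are specially constructed, scale by scale. An excitable unit with a prescribed kernel poses a different problem, because no symmetry relates its two states and the location of a transition is not known beforehand.

We show that permanent bistability occurs, that noise can induce it, and that for slow feedback the required memory is logarithmic, far from the square-summable border. The argument compares two estimates. A stationary state cannot respond strongly to the driving, because slower feedback would then destabilize it. On the other hand, fluctuations that persist for $N$ events force a response of order $\log N$. For slowly fading feedback the two estimates leave no room for a state that divides its time between low and high activity.

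## Noisy oscillator with feedback on many time scales

After each event the phase starts at $0$ and obeys
$$\dot\phi=\omega_0+\Delta\omega(t)-\sin\phi+\sqrt{2D}\,\dot W,\tag{1}$$
where $W$ is a Wiener process. If $\theta$ is the first-passage time to $2\pi$, the interevent interval (IEI) is $T=\max(\theta,t_*)$. The minimal IEI $t_*>0$ is fixed and may be arbitrarily small. It keeps the feedback bounded. We write $t_n=T_1+\dots+T_n$. The feedback is
$$\Delta\omega=b\langle y\rangle,\qquad \langle y\rangle=\int y_\ell\,\nu(d\ell),\qquad \ell\,\dot y_\ell=-y_\ell+\sum_n\delta(t-t_n),\tag{2}$$
with $b=2\pi a$. Here $\nu$ is the law of $\tau s$, where $\tau\ge1$ and $s$ has a fixed probability law $\nu_1$ on $[1,\infty)$. The model of [2] is $\nu_1=\delta_1$, $t_*=0$. We measure the memory by
$$\eta(s)=\nu_1(s,\infty),\qquad \eta_*(s)=\sup_{s'\ge s}\nu_1[s',s'^{3/2}].$$

The parameters $(\omega_0,D,a)$ range over a compact set $\mathcal K\subset(0,\infty)^3$. Positive constants $c,C$ may depend on $\mathcal K$, $t_*$, $\nu_1$ and previously fixed tolerances, but never on $\tau$ or on the state. We omit integer parts.

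The states $X_n=(y_\ell)$ just after the events form a Markov chain with the update
$$y_\ell\mapsto y_\ell e^{-T/\ell}+1/\ell.\tag{3}$$
It preserves the bounds $0\le y_\ell\le\bar y=1+1/t_*$. We use the norm $\|S\|=\langle|y|\rangle$ and identify numbers with constant states.

Generate $T_n$ as the $U_n$-quantile of its conditional law, with independent uniform variables $U_n$. A larger state or driving then gives a shorter IEI and hence a larger next state. Starting from $0$ or from $\bar y$ in the remote past therefore gives, as monotone limits, two stationary processes $X^-\le X^+$. Every stationary state lies between them. Both are ergodic, since they are stationary functions of $(U_n)$, and their IEIs are nondecreasing in each $U_n$.

Let $r_\pm=1/E\,T_n^\pm$ be their rates. The stationary state is unique exactly when $r_-=r_+$. We call $r_-<r_+$ *permanent bistability*. As monotone limits of continuous functions of the parameters, $r_+$ is upper and $r_-$ is lower semicontinuous.

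## Permanent and transient bistability

Let $\bar T(F)=1/r(F)$ be the mean IEI for a constant total driving $F$. The self-consistency condition of [2] reads
$$y=r(\omega_0+by).\tag{4}$$
A root has the gain $\kappa=br'(\omega_0+by)$. A parameter point is *monostable* if Eq. (4) has exactly one root and its gain is below $1$. It is *bistable* if there are exactly three roots $r_L<r_U<r_H$, with $\kappa_L,\kappa_H<1<\kappa_U$.

We say that the feedback *fades slowly* if
$$I(N)=\int_N^\infty\frac{ds}{\eta_*(s)\,s\log^2s}<\infty\qquad(N\ge2).\tag{5}$$
This holds for $\eta(s)\sim c(\log s)^{-\beta}$ with $0<\beta<1$, and also for $\eta(s)\sim c(\log\log s)^\gamma/\log s$ with $\gamma>1$.

**Theorem 1.** *Let the feedback fade slowly.*

*(a) As $\tau\to\infty$, uniformly on $\mathcal K$,*
$$E\|X^\pm_0-r_\pm\|\to0,\qquad r_\pm-r(\omega_0+br_\pm)\to0,\qquad br'(\omega_0+br_\pm)\le1+o(1).$$

*(b) Consider a continuous path of parameters and a level $y_*>0$ that varies continuously along it and is nowhere a root with $\kappa\le1$. Suppose that all roots lie below $y_*$ at one end and above $y_*$ at the other. Then there is $c>0$ such that, for every large $\tau$, some point of the path has $r_-\le y_*-c$ and $r_+\ge y_*+c$.*

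**Theorem 2.** *The stationary state is unique on $\mathcal K$ for all large $\tau$ in each of the following cases.*

*(a) $\mathcal K$ consists of monostable points, and $\nu_1$ is arbitrary.*

*(b) $\mathcal K$ consists of bistable points, and either $\eta(s)\log s\to0$, or $\eta(s)\le A/\log s$ for all $s\ge2$ with a sufficiently small $A=A(\mathcal K,t_*)>0$.*

Without noise and for $\tau\to\infty$, tonic firing in the model of [2,3] needs $\omega_0\ge\sqrt{1-a^2}$. The next result concerns drivings below this value.

**Theorem 3 (noise-induced permanent bistability).** *Let $0<a<1$, let $\omega_0<\sqrt{1-a^2}$ be sufficiently close to $\sqrt{1-a^2}$, and then let $t_*$ be sufficiently small. Let the feedback fade slowly. There are $0<D_1<D_2$ and $c>0$ such that, for every large $\tau$, the stationary state is unique at $D_1$ and at $D_2$, while $r_+-r_-\ge c$ at some $D\in(D_1,D_2)$.*

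**Theorem 4 (threshold).** *For every $D>0$ and all sufficiently small $t_*$ there are $a\in(0,1)$, a compact interval of drivings $\omega_0$ consisting of bistable points, and $q_0>0$ with the following property. Let $\eta(s)=q(1+\log s)^{-\beta}$ for $s\ge1$, with $0<q\le q_0$ and $\beta>0$. For all large $\tau$, the interval contains a point of permanent bistability if and only if $\beta<1$.*

In Theorem 4 the single exponential of [2] carries the weight $1-q$. An arbitrarily weak slow admixture therefore suffices once $\tau$ is large.

## Statistics of a single interval

Consider total drivings $F(t)$ with values in a fixed compact subset of $(0,\infty)$ and with a fixed Lipschitz constant. Let $G(t)=P(\theta>t)$, and let $\partial_v$ be the derivative with respect to a constant added to $F$.

**Lemma 1.** *Uniformly in the driving, $Ee^{cT}\le C$, $P(T=t_*)\ge c$ and $G(t)\ge ce^{-Ct}$. For $t\ge t_*$,*
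$$ctG\le-\partial_vG\le CtG,\qquad -G'\ge cG.\tag{6}$$

*Proof.* Let $V$ solve $DV''+(F_{\min}-\sin\phi)V'=1$ with $V'$ periodic and positive. For small $\gamma>0$, $\exp(-\gamma V(\phi_t)+\gamma t/2)$ is a supermartingale. Since $V$ grows linearly, uniformly in small $\vartheta\ge0$,
$$E[e^{-\vartheta\phi_t};\theta>t]\le Ce^{-\gamma t/2}.\tag{7}$$
This gives the exponential moment. The drift is bounded, so the two lower bounds follow by forcing a fast passage and by confining the phase to $[-1,1]$.

*Sensitivity.* Girsanov's formula gives $\sqrt{2D}\,\partial_vG=E[W_t;\theta>t]$. The modulus of this is at most $G\sqrt{2t\log(1/G)}\le CtG$.

Write $1_{\theta>t}=G-\int_0^th\,dW$. Here $h\ge0$, because the survival probability decreases with the phase, and $-\sqrt{2D}\,\partial_vG=E\int_0^t h\,ds$. Itô's formula gives
$$V(\phi_t)\ge V(0)+t+\sqrt{2D}\int_0^t V'dW.$$
Multiplying by $1_{\theta>t}$ and averaging, we obtain $-\partial_vG\ge c(t-C)G$. For bounded $t\ge t_*$, the quantity $-\partial_vG$ is strictly positive and continuous on a compact set of times and drivings. This proves the first part of Eq. (6).

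*Tightness of the surviving phase.* Let $k(t)$ be the largest $k$ such that the unstopped phase has reached $2\pi k$ by time $t$. Decompose according to $k(t)$ and the unit interval in which that level was first reached, and apply Eq. (7) afterwards. For small fixed $\vartheta>0$,
$$Ee^{-\vartheta\phi_t}\le C\sum_{j\ge0}e^{-\gamma j/2}Ee^{-2\pi\vartheta k((t-j-1)_+)}\le C\,Ee^{-2\pi\vartheta k(t)}.$$
The last step is Jensen's inequality, since $k$ gains at most $C(j+1)$ in conditional mean during a time $j+1$.

Now start the phase at $-2\pi k$, $k\ge0$, with weight $e^{-2\pi\vartheta k}$. The surviving weight is at least $Ee^{-2\pi\vartheta k(t)}$, and the weight ending below $-x$ is at most $Ce^{-\vartheta x}Ee^{-\vartheta\phi_t}$. Killed one-dimensional diffusion kernels are totally positive of order two [13], so the law conditioned on survival increases with the starting point. For the starting point $0$ we conclude that
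$$P(\phi_t<-x\mid\theta>t)\le Ce^{-\vartheta x}.$$

*Hazard.* Put $s=t_*/2$. By parabolic boundary regularity and Hopf's lemma, the probability of surviving for a time $s$ or $2s$ from $\phi$ is comparable to $\min(1,2\pi-\phi)$. Likewise, the passage density after a time $s$ is at least $c_x(2\pi-\phi)$ on $[-x,2\pi]$. These bounds are uniform by compactness of the set of drivings.

The first bound gives $G(t)\ge cG(t-s)$. By tightness, for large fixed $x$, at least half of $G(t)$ then comes from paths with $\phi_{t-s}\ge-x$. For these paths the passage density is at least $c$ times the survival probability. ∎

With $\tilde G=\min(G,1-G)$, Eq. (6) implies
$$\tilde G\log(e/\tilde G)\le-C\partial_vG\quad(t\ge t_*),\qquad |\log\hat T-\log T|\le C\sup|\hat F-F|,\tag{8}$$
where $T$ and $\hat T$ are equal quantiles for the drivings $F$ and $\hat F$.

We shall also compare whole event trains. A chain started from $S+z$ with an extra driving $v$ produces the same IEIs as a chain started from $S$ with the extra driving $w(t)=v+b\langle z_\ell e^{-t/\ell}\rangle$. Girsanov's formula and the exponential moment give two facts about the first $N$ intervals.

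- **(G1)** The relative entropy of the two laws is at most $CN\sup w^2$. Their total variation and Hellinger distances are thus at most $C\sqrt N\sup|w|$.
- **(G2)** If $|\Phi|\le Ct_N^2$, the first two derivatives of $E\Phi$ with respect to $w$ are at most $CN^5$ in the norm $\sup|w(t)|/(1+t)$.

The same formula shows that $r$ is analytic. With $\bar T$ and $\bar T'$ evaluated at $\omega_0+b\langle y\rangle$, and $\alpha=\|z\|+|v|$, (G2) gives
$$E_ST=\bar T+O(1/\tau),\qquad E(T-\hat T)=|\bar T'|(b\langle z\rangle+v)+O(\alpha^2+\alpha/\tau).\tag{9}$$

## Control of the slow variability

### Slow feedback limits the response

Let $\chi_N(S)=-\partial_{\omega_0}E_St_N\ge0$ and $\bar t_N(S)=E_St_N$. For $L\ge2$ put
$$J=[L,L^{3/2}],\qquad Y(S)=\int_J\sqrt{y_\ell}\,\nu(d\ell),\qquad k=L^{8/5}.$$

**Lemma 2.** *For every initial state,*
$$\frac1k\sum_{j<k}E\big[(bY^2\chi_N-\nu(J)\bar t_N)(X_{jN})\big]\le CN^6L^{-1/11}.$$

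*Proof.* Run a second chain $\hat X\ge X$ from the same state, with the same $U_n$ and with the driving raised by $\sigma=L^{-9/10}$. After every $N$ steps, lower its modes outside $J$ to those of $X$. At these times put
$$\zeta_\ell=\hat y_\ell-y_\ell+\sigma/b,\qquad u=b\langle\zeta\rangle.$$
The lowering only decreases $\hat X$. Hence (G1), applied to the chain that is never lowered, gives $Eu\le C\sigma\sqrt{kN}=C\sqrt NL^{-1/10}$ up to step $kN$.

Condition on the start of a group of $N$ steps, and let $\Delta=t_N-\hat t_N\ge0$ refer to this group. The extra driving is $w(t)=u(1+O(t/L))$. By (G2),
$$E\Delta\ge u\chi_N-CN^5u(u+1/L),\qquad E[\Delta\,t_N]\le E[t_N^2-\hat t_N^2]\le CN^5u.$$

Every IEI of $\hat X$ is at most the corresponding IEI of $X$. For $\ell\in J$, Eq. (3) therefore gives
$$\zeta_\ell'\ge e^{-t_N/\ell}(\zeta_\ell+y_\ell\Delta/\ell)$$
at the end of the group. Since $y_\ell\Delta/(\ell\zeta_\ell)\le Ct_NL^{-1/10}$,
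$$\ell\log(\zeta'_\ell/\zeta_\ell)\ge-t_N+\frac{y_\ell\Delta}{\zeta_\ell}\,(1-Ct_NL^{-1/10})_+.$$
By Cauchy–Schwarz, $\int_J(y_\ell/\zeta_\ell)\,d\nu\ge bY^2/u$. The conditional mean increment of $\Psi=\int_J\ell\log\zeta_\ell\,d\nu$ is thus at least
$$bY^2\chi_N-\nu(J)\bar t_N-CN^5(u+L^{-1/10}).$$
Sum over the $k$ groups and use $|\Psi|\le CL^{3/2}\log L$. ∎

### The response limits the variability

**Proposition 3.** *Let the feedback fade slowly, and let $f(T)=\min(T/\Theta,1)$ with $\Theta\ge1$ fixed. For $X^+$ and $X^-$, all $\tau\ge1$ and all $N\ge2$,*
$$\operatorname{Var}\Big(\frac1N\sum_{n=1}^Nf(T_n)\Big)\le C_\Theta\,I(N).$$

*Proof.* Let $R(n)=-\partial_vEf(T_n)\ge0$ be the stationary response to an extra driving that acts during interval $0$ only.

*Step 1: the summed response.* The function $T-f(T)$ is nondecreasing, so $E\chi_{2N}\ge N\sum_{n\le N}R(n)$. Choose $L=\tau s'$ with $s'\ge N^{200}$ and $\nu(J)\ge\eta_*(N^{200})/2$. By Eq. (5), $\nu(J)\ge c/\log N$.

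By Lemma 1, except with probability $Ce^{-cL}$, the last $j$ intervals sum to at most $Cj$ for all $j\ge L$. Then $y_\ell\ge c$ on $J$, and so $Y\ge c\nu(J)$. Lemma 2, applied to the stationary state with $2N$ in place of $N$, now gives
$$\sum_{n\le N}R(n)\le C/\eta_*(N^{200}).\tag{10}$$

*Step 2: the response at a single lag.* We show that $R(n)\le Cn^{-c}$. Let $\xi_i$ be the score of $T_i$ with respect to the extra driving. The $\xi_i$ are martingale differences with bounded variance, and $R(n)=-E[\xi_0f(T_n)]$. Bessel's inequality gives $\sum R(n)^2\le C$. It therefore suffices to prove $|R(n+1)-R(n)|\le Cn^{-c}$.

Put $g_n(S)=E_Sf(T_n)$, so that $R(n)=-E[\xi_0g_n(X_0)]$. By Cauchy–Schwarz it is enough to bound $d_n=E|g_{n+1}-g_n|(X_0)$ by a negative power of $n$. This sequence is nonincreasing, and $d_n\le E|g_n(X_1)-g_n(X_0)|$.

Let $S^t$ be the image of $S$ under Eq. (3) with $T=t$. Starting from $S^t$ amounts to an extra driving with $|w(s)|\le C\min(1,t/s)$. Its Girsanov density $Z$, and the value $Z_k$ of the density at the $k$-th event, satisfy
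$$\|Z\|_2\le e^{Ct},\qquad\|Z-Z_k\|_2\le e^{Ct}k^{-1/2}.$$
For $n>k$ it follows that
$$|g_n(S^t)-g_n(S)|=|E_S[(Z-1)f(T_n)]|\le e^{Ct}\Big(\sqrt{\operatorname{Var}_Sg_{n-k}(X_k)}+k^{-1/2}\Big).$$
The stationary mean of this variance is $Eg_{n-k}^2-Eg_n^2$, whose sum over $n$ is at most $k$. For some $n\le k^2$ it is thus at most $C/k$. Use the displayed bound for $T_1\le c\log k$, with $c$ small, and the exponential tail otherwise. This gives $d_{k^2}\le Ck^{-c}$.

*Step 3: influences.* Talagrand's inequality [14, Theorem 1.5] states that a function $\Phi$ of independent fair bits satisfies
$$\operatorname{Var}\Phi\le C\sum_j\frac{\|\Delta_j\Phi\|_2^2}{\log(e\|\Delta_j\Phi\|_2/\|\Delta_j\Phi\|_1)},$$
where $\Delta_j\Phi$ is the change caused by flipping bit $j$. For $0\le\Phi\le1$ the right side is at most $C\sum_j\iota_j/\log(e/\iota_j)$, with $\iota_j=\|\Delta_j\Phi\|_1$. This form extends to countably many bits by martingale convergence. Following [15], we apply it to the binary digits of the $U_i$, with $\Phi=N^{-1}\sum_{n=1}^Nf(T_n)$.

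Fix $i\le N$ and condition on $X_{i-1}$. The function $g(t)=E[\Phi\mid U_j\ (j<i),\,T_i=t]$ is nondecreasing, and its increments depend on the past only through $X_{i-1}$. Flipping digit $j$ moves $U_i$ across the level $1-G(t)$ with probability at most $2\min(2^{-j},\tilde G(t))$. Since $\Phi$ is monotone in $U_i$, Eq. (8) gives
$$\sum_j\iota_{ij}\le C\,E\!\int\tilde G\log(e/\tilde G)\,dg\le C\,E\!\int(-\partial_vG)\,dg=CR_i,$$
where $R_i=N^{-1}\sum_{n=\max(1,i)}^NR(n-i)$. By Step 2, $R_i\le C(N+|i|)^{-c}$. Therefore
$$\operatorname{Var}\Phi\le C\sum_{i\le N}\frac{R_i}{\log(N+|i|)}.$$
Group the terms with $N^{2^k}\le N+|i|<N^{2^{k+1}}$ and use Eq. (10). Since $\eta_*$ is nonincreasing,
$$\operatorname{Var}\Phi\le\sum_{k\ge0}\frac{C}{2^k\log N\;\eta_*(N^{400\cdot2^k})}\le C\,I(N).\qquad∎$$

## Noise-induced coexistence

*Proof of Theorem 1.* Proposition 3 and the exponential tails give $E|t_N/N-1/r_\pm|\to0$ as $N\to\infty$, uniformly in $\tau$ and the parameters. In a stationary state,
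$$y_\ell=\frac1\ell\sum_{j\ge0}e^{-a_j/\ell},$$
where the age $a_j\ge jt_*$ of the $j$-th previous event is distributed as $t_j$. Hence $E|y_\ell-r_\pm|\to0$ as $\ell\to\infty$, with the same uniformity. All modes have $\ell\ge\tau$, which proves the first claim of (a).

The second claim follows by averaging Eq. (9). For the third, take $N=1$ and $L=\tau$ in Lemma 2. Then $\nu(J)\to1$, and we get $br_\pm|\bar T'|\le1/r_\pm+o(1)$. This is the claim, because $|\bar T'|=r'/r^2$.

For (b), part (a) and compactness give $c>0$ such that $|r_\pm-y_*|\ge c$ along the path for large $\tau$. The sets $\{r_-\le y_*-c\}$ and $\{r_+\ge y_*+c\}$ thus cover the path. They are closed by semicontinuity, and each contains an endpoint by (a). Since the path is connected, they intersect. ∎

*Proof of Theorem 3.* First let $t_*=0$ in Eq. (4) and write $\Omega(F,D)=2\pi r$. Stratonovich's formula [16], used in [2], is $\Omega=D\sinh(\pi F/D)/(\pi|I_{iF/D}(1/D)|^2)$. The series for a product of Bessel functions turns it into
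$$\frac F\Omega=\sum_{k\ge0}\binom{2k}{k}4^{-k}\prod_{j=1}^k\frac1{F^2+j^2D^2}.\tag{11}$$
So $\partial_D\Omega>0$, and $\Omega$ rises from $\sqrt{(F^2-1)_+}$ to $F$ as $D$ runs from $0$ to $\infty$. The series also gives $\partial_F\Omega\le\Omega(1/F+\pi/D)$, and $\Omega\le Ce^{-c/D}$ locally uniformly in $F<1$.

In terms of $x=by$, Eq. (4) reads $x=a\Omega(\omega_0+x,D)$. For $\omega_0<\sqrt{1-a^2}$ it has no positive solution at $D=0$. Hence each $x$ with $0<x<a\omega_0/(1-a)$ is a solution for exactly one noise intensity $\mathcal D(x)$, and no other $x$ is a solution. The function $\mathcal D$ is smooth, and $\mathcal D'<0$ is equivalent to $\kappa>1$.

At $\omega_0=\sqrt{1-a^2}$ and $D=0$, the only positive solution is $x_f=a^2/\sqrt{1-a^2}$. As $\omega_0$ increases to this value, $\mathcal D(x_f)\to0$, while $\mathcal D(x_f/2)$ stays away from $0$. For $\omega_0$ close enough there is therefore an $x_*$ with $\mathcal D'(x_*)<0$. The level $y_*=x_*/b$ is a root for one noise intensity only, and there its gain exceeds $1$.

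For small $D_1$ all solutions lie near $0$, and for large $D_2$ they lie near $a\omega_0/(1-a)$. In both regions the bound on $\partial_F\Omega$ gives $a\,\partial_F\Omega<1$. So $D_1$ and $D_2$ are monostable, with the root below and above $y_*$, respectively.

A minimal IEI changes $\bar T$ and $\bar T'$ by $O(t_*)$ on compact sets and preserves $2\pi r\le F$. For small $t_*$ the endpoints thus remain monostable, and $y_*$ is still nowhere a root with $\kappa\le1$. Theorem 1(b) on $[D_1,D_2]$ and Theorem 2(a), proved below, finish the proof. ∎

## Loss of bistability for faster forgetting

We now prove Theorem 2. In this section the constants depend on $\nu_1$ only through a majorant of $\eta$ that tends to zero. We write $B_j(\rho)=\{S:\|S-r_j\|<\rho\}$.

### Averaged dynamics

Divide time into blocks of $k=\varepsilon\tau$ steps, with $\varepsilon$ small. Consider chains from $S$ and $S+z$ with the same $U_n$, the second with an extra driving $v$. Let $\alpha=\sup|z_\ell|+|v|\le\varepsilon$. By Eqs. (3) and (8), within the block we always have
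$$\sup_\ell|z_\ell(n)|\le\alpha e^{Ct_k/\tau}.\tag{12}$$
Call the block *good* if $t_k\le Ck$ and, uniformly in $\ell$,
$$y_\ell(k)-y_\ell=\frac k\ell\big[1-\bar Ty_\ell+O(\varepsilon)\big],\tag{13}$$
$$z_\ell(k)-z_\ell=\frac k\ell\big[-\bar Tz_\ell+y_\ell|\bar T'|(b\langle z\rangle+v)+O(\varepsilon\alpha)\big].\tag{14}$$

A block is good with probability at least $1-e^{-c\tau}$. Indeed, as long as the elapsed time is at most $Ck$, the modes move by $O(\varepsilon)$ and the differences by $O(\varepsilon\alpha)$. The conditional means of $T$ and $T-\hat T$ are given by Eq. (9), and $|T-\hat T|\le C\alpha T$. Bernstein's inequality for the two sums, inserted in Eq. (3), gives Eqs. (13) and (14).

**Lemma 4.** *For each small $\rho$ there are $\rho',c>0$ such that the following hold for small $\varepsilon$ and large $\tau$.*

*(a) A run of good blocks consists of at most one sojourn in each $B_j(\rho)$ and a bounded number of further blocks.*

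*(b) If $r_j$ is stable, a chain started in $B_j(\rho')$ leaves $B_j(\rho)$ within $n$ steps with probability at most $ne^{-c\tau}$.*

*(c) From any state and for $n\ge\tau^3$, $X_n$ lies in the ball $B_j(\rho)$ of a stable root with probability at least $1-e^{-c\tau}$.*

*Proof.* Let
$$\mathcal E(S)=\tfrac12\langle y^2\rangle-\int_0^{\langle y\rangle}r(\omega_0+bx)\,dx.$$
The stable roots are local minima of $\mathcal E$. In a good block $\mathcal E$ changes by
$$-\varepsilon\big[\bar T\langle(\tau/\ell)(y_\ell-1/\bar T)^2\rangle+O(\varepsilon)\big].$$
Because $\eta(s)\to0$, the leading term in the bracket is bounded below outside any balls around the roots.

Crossing from $B_j(\rho/2)$ to the exterior of $B_j(\rho)$ therefore lowers $\mathcal E$ by a fixed amount. Choose $\rho'$ so that the oscillation of $\mathcal E$ on each $B_j(2\rho')$ is much smaller than this amount, and then choose $\varepsilon$ small. A good run that visits $B_j(\rho')$ and leaves $B_j(\rho)$ can next visit only a ball $B_i(\rho')$ with $\mathcal E(r_i)<\mathcal E(r_j)$. At a local minimum it cannot leave at all. This proves (a) and (b).

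In Lemma 2 with $N=1$ and $L=\tau$, the integrand is at least $c$ on $B_U(\rho)$, because $\kappa_U>1$, and at least $-C$ elsewhere. From any state, the chain thus stays in $B_U(\rho)$ for $\tau^{8/5}$ steps with probability at most $1-c$. Applying this repeatedly, together with the description of good runs, to the last $\tau^3$ steps gives (c). ∎

### Contraction within a state

Couple two ordered chains $X\ge X'$ as follows. At each step they use the same IEI with maximal probability. The remainders of the two laws are still stochastically ordered, and we couple them monotonically. Put $\delta_\ell=y_\ell-y'_\ell\ge0$ and $u_n=\langle\delta(n)\rangle$. By Eqs. (3) and (9),
$$\ell\,E[\delta_\ell(n+1)-\delta_\ell(n)\mid\mathcal F_n]\le-\big(\bar T-O(1/\tau)\big)\delta_\ell+y'_\ell\big(b|\bar T'|+O(u_n+1/\tau)\big)u_n.\tag{15}$$

Fix a small $\rho$, write $B_j=B_j(\rho)$, and let $B$ be the union of the stable balls. Let $m=e^{\varepsilon_2\tau}$, with $\varepsilon_2>0$ sufficiently small in terms of $\rho$, and put $\bar\eta=\nu(\sqrt m,\infty)$.

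**Lemma 5.** *Suppose $E\delta_\ell(n)\le d$ for all $\ell$ and $n$. Then, for some $n\in[\tau^3,m]$,*
$$E[u_n;\,X_n\notin B\text{ or }X'_n\notin B]\le e^{-c\tau}d,$$
$$E[u_n;\,X_n,X'_n\text{ in the same stable ball}]\le C(\bar\eta+e^{-c\tau})d.$$

*Proof.* Let $\mathcal A_n$ be the event that at least one chain fails to lie in one and the same stable ball at the times $n$ and $n+1$. Its probability given $\mathcal F_{n-\tau^3}$ is at most $e^{-c\tau}$, by Lemmas 1 and 4(c). While the IEIs agree, $\delta_\ell$ does not increase.

For laws $P,P'$ at Hellinger distance $H$ and $0\le h\le1$, Cauchy–Schwarz gives $(P-P')_+(h)\le CH\sqrt{P(h)}$. Apply this to each chain, with $h$ the conditional probability of its part of $\mathcal A_n$. By (G1), the probability that $\mathcal A_n$ occurs and that the first disagreement after time $n-\tau^3$ falls on a given step is at most $Ce^{-c\tau/2}d$. Summing over the steps gives, with a smaller $c$,
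$$E[\delta_\ell(n)+\delta_\ell(n+1);\mathcal A_n]\le e^{-c\tau}d.$$
This proves the first bound for all $n\ge\tau^3$.

Let $\Psi_n=\int_{\ell\le\sqrt m}\ell\,\delta_\ell(n)\,d\nu$, and let $1_n$ indicate that both chains lie in the same stable ball. There $\kappa<1$, so Eq. (15) bounds the conditional mean increment of $\Psi_n$ by $-cu_n+C\int_{\ell>\sqrt m}\delta_\ell\,d\nu$. The indicator changes only on $\mathcal A_n$. Hence
$$E[\Psi_{n+1}1_{n+1}-\Psi_n1_n]\le-cE[u_n1_n]+C\bar\eta d+\sqrt m\,e^{-c\tau}d.$$
Average over $\tau^3\le n\le m$ and use $E\Psi_n\le\sqrt m\,d$. ∎

Start the coupling from $(X_0^+,X_0^-)$. Then $E\delta_\ell(n)$ does not depend on $n$, and Eq. (15) gives
$$d:=\sup_\ell E\delta_\ell\le C\,Eu_n.\tag{16}$$
At a monostable point there is only one ball. Lemma 5 then gives $d\le C(\bar\eta+e^{-c\tau})d$, so $d=0$ for large $\tau$. This proves Theorem 2(a).

### Sensitivity of the switching probabilities

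At a bistable point the two chains may occupy different states. We read off the state from a long average:
$$\Phi_n=\psi\Big(\frac{t_{n+\tau^5}-t_n}{\tau^5}\Big),\qquad\psi(x)=\frac1{1+(r_Ux)^{C_2\tau}},\qquad p_n(S)=E_S\Phi_n.$$
The function $p_n$ is nondecreasing in $S$. Let $2\gamma_0$ be the smallest distance between the numbers $1/r_j$.

By Lemma 4(b) and Bernstein's inequality there are $\rho_0,c_0>0$ with the following property. From $B_j(\rho_0)$, $j=L,H$, with probability at least $1-e^{-c_0\tau}$, the chain stays near $r_j$ and all these averages with $n\le e^{c_0\tau}$ lie within $\gamma_0$ of $1/r_j$.

From any state, $C\tau$ minimal IEIs lead above a point of $B_H(\rho_0)$, and one IEI longer than $C\tau$ leads below a point of $B_L(\rho_0)$. By Lemma 1, therefore,
$$p_n\ge e^{-C_0\tau},\qquad1-p_n\ge e^{-C_0\tau}\qquad(\tau^2\le n\le e^{c_0\tau}),\tag{17}$$
with $C_0$ independent of $C_2$. Fix $C_2$ so that $\psi(x)$ is within $e^{-2C_0\tau}$ of $0$ or $1$ whenever $|x-1/r_U|\ge\gamma_0$.

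**Lemma 6.** *There are $C_1$ and $0<\varepsilon_1\le c_0/2$ such that, with $M=e^{\varepsilon_1\tau}$, the functions $\log p_n$ and $\log(1-p_n)$ are $C_1\tau$-Lipschitz in $S$ for $\tau^2\le n\le M$.*

*Proof.* By monotonicity, the effect of changing $S$ by $z$ lies between the effects of changing $\omega_0$ by $\pm b\|z\|$, with $\psi$ held fixed. It suffices to show that lowering $\omega_0$ by an arbitrarily small $\sigma$ multiplies $p_n$ by at least $1-C\tau\sigma$. The proof for $1-p_n$ is the same with the order reversed.

We use a controlled coupling, as in [17]. Let $\hat X$ start from $S$ with the same $U_n$ and with the driving $\omega_0-\sigma+v$, where the control $v\ge0$ is chosen at the start of each block. We shall keep $z=\hat X-X$ above $-C\sigma$ while using the control in only boundedly many blocks.

*The control.* Choose $Q\ge1$ with $Q\bar T\ge\bar y|\bar T'|(2b+1)+1$ for all states. Choose $\rho_1$ small, then $K$ with $Q\eta(K)\le\rho_1$, and then $\varepsilon$ small. Call a mode *fast* if $\ell\le K\tau$. Let $\mathcal Z_j$ be the set of states whose fast modes all lie within $\rho_1$ of $r_j$.

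Let $\xi^\pm_\ell=\pm1$ on fast modes and $\xi_\ell^\pm=-Q$ on the others. At the ends of the blocks we maintain $z\ge\alpha\xi^-$, starting with $\alpha=\sigma/\rho_1$. We say that $\hat X$ *leads* if $z\ge\alpha\xi^+$. In each block we apply Eqs. (12) and (14) to a comparison chain started from $(X+\alpha\xi^-)_+$, or from $(X+\alpha\xi^+)_+$ in case 2 below. This chain stays below $\hat X$. Note that the value of $z(k)$ given by the leading terms of Eq. (14) is increasing in $z$.

1. If the block starts with $X\in\mathcal Z_L\cup\mathcal Z_H$, put $v=0$. At $z=\alpha\xi^-$ the bracket in Eq. (14) is positive: for fast modes because $\kappa<1$, and for the others by the choice of $Q$. A good block thus preserves $z\ge\alpha\xi^-$.
2. If it starts with $X\in\mathcal Z_U$ and $\hat X$ leads, put $v=0$. At $z=\alpha\xi^+$ the bracket is positive because $\kappa_U>1$. A good block thus preserves the lead.
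3. Otherwise put $v=Q'\alpha$, with $Q'$ large. The total driving of $\hat X$ then exceeds that of $X$, so $\hat T\le T$ and $z\ge\alpha\xi^-$ persists. If the block is good and starts in $\mathcal Z_U$, Eq. (14) shows that $\hat X$ leads at its end, provided $Q'\gg K/\varepsilon$.

After a bad block, multiply $\alpha$ by $Ce^{Ct_k/\tau}$. By Eq. (12) this restores $z\ge\alpha\xi^-$.

*Stopping.* Abandon the control after the $k_0$-th bad block, or after a block with $t_k>C_3\tau$. Choose $\varepsilon_1\le C_0$ so small that the expected number of bad blocks in $2M$ steps is exponentially small. For large $k_0$ and $C_3$, the value of $\alpha$ at abandonment then satisfies
$$E[\alpha;\text{ abandonment}]\le\sigma e^{-4C_0\tau}.$$

Before abandonment $\alpha\le C\sigma$. During a good sojourn in a sufficiently small ball around $r_j$, Eq. (13) brings the state into $\mathcal Z_j$ within boundedly many blocks and keeps it there. By Lemma 4(a), each good run thus has boundedly many controlled blocks. There are at most $k_0$ runs, so at most $C\tau$ steps are controlled.

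*Comparison.* Without abandonment, Eq. (8) gives $\hat T_i\le e^{C\sigma}T_i$ for all $i$, and so $\hat\Phi_n\ge e^{-C\tau\sigma}\Phi_n$. On abandonment, Eq. (8) for the past intervals and (G1) for the future ones bound the conditional mean of $\Phi_n-\hat\Phi_n$ by $CM\alpha$. Hence
$$E\hat\Phi_n\ge(1-C\tau\sigma)p_n-\sigma e^{-2C_0\tau}.$$

Let $Z$ be the product of the one-step likelihood ratios that remove the control. The uncontrolled chain with driving $\omega_0-\sigma$ has the value $E[Z\hat\Phi_n]$. In a controlled step $v\le C\sigma$, so by Girsanov's formula and Lemma 1 the power $-c/\sigma$ of its ratio has bounded conditional mean. Therefore $EZ^{-c/\sigma}\le e^{C\tau}$, which for large $C'$ gives
$$E(-\log Z-C'\tau\sigma)_+\le\sigma e^{-2C_0\tau}.$$
Using $Z\ge1+\log Z$ and Eq. (17), we obtain $E[Z\hat\Phi_n]\ge(1-C\tau\sigma)p_n$. ∎

### Balance of the transitions

Now fix the radius $\rho\le\rho_0$ of Lemma 5 so that $4C_1\rho\le\varepsilon_1$, and take $\varepsilon_2\le\varepsilon_1/10$. Under the hypothesis of Theorem 2(b),
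$$\tau\bar\eta=\tau\,\eta(e^{\varepsilon_2\tau/2}/\tau)$$
is smaller than any prescribed constant for large $\tau$. In the second case of that hypothesis we take $A\le1$, so that all constants are fixed before $A$ is chosen. Put
$$\lambda=p_M(0),\qquad\lambda'=1-p_M(\bar y),\qquad\Lambda=\lambda+\lambda'.$$

**Lemma 7.** *On $B_L$ we have $p_n=o(\lambda)$ for $\tau^2\le n\le3m$, and $p_n\le2\lambda$ for $\tau^2\le n\le M$. The same holds on $B_H$ for $1-p_n$ and $\lambda'$.*

*Proof.* We treat $B_L$; the other case is symmetric. Let $h_n(S)$ be the probability of visiting $B_H$ within $n$ steps. Then
$$h_n/2\le p_n\le2h_{n+\tau^5}.$$
The first bound holds by the choice of $\rho_0$. For the second, apply Lemma 4(c) along each residue class modulo $\tau^3$, and then Bernstein's inequality. Except with probability $e^{-c\tau^2}$, a path that avoids $B_H$ spends nearly all of the averaging window in $B_L$ and has $\Phi_n\le e^{-2C_0\tau}$. Both errors are negligible by Eq. (17).

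The sequence $p_n(0)$ is nondecreasing, and $\lambda_0=p_{4m}(0)\le1/M$. From every state $h_{5m}\ge\lambda_0/2$. Repeated attempts therefore give $\lambda\ge cM\lambda_0/m$.

The chain from $0$ lies in $B_L$ at time $\tau^3$ with probability at least $1/2$. So $\inf_{B_L}p_n\le2\lambda_0$ for $n\le3m$. Lemma 6 then gives $\sup_{B_L}p_n\le2M^{1/2}\lambda_0=o(\lambda)$.

Let $\bar\lambda$ be the supremum of $p_n$ over $B_L$ and $\tau^2\le n\le M$. Take $S\in B_L$ and $n>3m$, and couple the chains from $S$ and from $0$. By Lemma 5 with $d=\bar y$, at some time $j\le m$ their distance is at most $1/(10C_1\tau)$ with probability at least $9/10$. By Lemma 6, this event contributes at most $e^{1/10}\lambda$ to $p_n(S)$.

On the complement, wait until the upper chain is in $B$. This takes at most $\tau^4$ steps, except with probability $e^{-c\tau^2}$. The contribution is at most $\bar\lambda/10+h_{2m}(S)+e^{-c\tau^2}$. Hence $\bar\lambda\le e^{1/10}\lambda+\bar\lambda/10+o(\lambda)$, and so $\bar\lambda\le2\lambda$. ∎

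*Proof of Theorem 2(b).* The function $\varphi=p_M-p_m$ has mean zero in every stationary state. By Lemmas 6 and 7, $\varphi\ge\lambda/2$ on $B_L$, $\varphi\le-\lambda'/2$ on $B_H$, and $\varphi$ is $C\tau\Lambda$-Lipschitz on each of these balls.

Moreover, $\varphi$ is $C\tau^4\Lambda$-Lipschitz everywhere. To see this, put $\varphi_j=p_{M-j}-p_{m-j}$, so that $\varphi_j(X_j)$ is a martingale. Stopping it in $B$ shows that $|\varphi_j|\le3\Lambda$ everywhere for $j\le\tau^4$. Couple two chains at distance $u\le1/\tau$ maximally, and stop at the first of three events.

- The IEIs disagree. This has probability at most $C\tau^4u$ and costs at most $6\Lambda$.
- The first chain enters $B$. This costs at most $C\tau\Lambda u$, by Lemmas 6 and 7.
- $\tau^4$ steps have passed. This has probability at most $e^{-c\tau^2}$ and costs at most $C\tau u$.

Now start the ordered coupling from $(X_0^+,X_0^-)$ and take $n$ from Lemma 5. Let $P_{HL}=P(X_n\in B_H,\,X_n'\in B_L)$. Then
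$$0=E[\varphi(X_n)-\varphi(X'_n)]\le-\tfrac12\Lambda P_{HL}+C\Lambda\big(\tau\bar\eta+o(1)\big)d.$$
The switching probability $\Lambda$ cancels, and $P_{HL}\le C(\tau\bar\eta+o(1))d$. By Eq. (16) and Lemma 5,
$$d\le C\,Eu_n\le C(\tau\bar\eta+o(1))d.$$
Hence $d=0$. ∎

## Threshold for the memory

*Proof of Theorem 4.* We first find the interval. By Eq. (11), $\Omega<F$ and $\partial_F\Omega<1$ at $F=0$, while $F-\Omega\to0$ and $\partial_F\Omega\to1$ as $F\to\infty$. So $\partial_F\Omega$ has an interior global maximum larger than $1$. For small $t_*$ the same holds for $2\pi r'$ on a large compact interval.

The roots of Eq. (4) correspond to the solutions of $\Gamma(F):=F-br(F)=\omega_0$. Since $(1-a)F\le\Gamma\le F$, only this compact interval matters. At $b=1/\max r'$, which corresponds to $a<1$, the function $\Gamma$ is strictly increasing. By analyticity, $r'$ is strictly unimodal near each maximizer. For slightly larger $b$, the graph of $\Gamma$ therefore has exactly one local maximum $\omega_+$ and one local minimum $\omega_-$ near a chosen maximizer, and it takes values near $[\omega_-,\omega_+]$ nowhere else. All drivings in $(\omega_-,\omega_+)$ are bistable.

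We use the interval $[\omega_-+\delta,\omega_+-\delta]$ with $\delta$ small, and take $q_0\le\min(1/2,\,A,\,\delta/(b\bar y))$. For $\beta\ge1$, Theorem 2(b) gives uniqueness.

Let $\beta<1$. At the left endpoint, the mode $y_\tau$ is dominated by the one-mode system with driving $\omega_-+2\delta$. By Eq. (13), once that system is near or below its low root, it stays below a slightly higher level for $e^{c\tau}$ steps with probability tending to one. Here $c$ does not depend on $\delta$.

If the driving is lowered by $3\delta$, the drift in Eq. (13) is at most $-c\delta$ everywhere above a small neighbourhood of the low root. The system then comes down from any state within $C\tau/\delta$ steps with probability at least $1/2$. By (G1), the lowering has relative entropy at most $C\delta\tau$. Without it, the descent thus has probability at least $e^{-C\delta\tau}$.

For small $\delta$ the descents are exponentially more frequent than the escapes. The stationary probability that $y_\tau$ is near $r_H$ therefore tends to zero. By Theorem 1(a), $r_\pm\to r_L$ at the left endpoint. In the same way $r_\pm\to r_H$ at the right endpoint. The connectedness argument for Theorem 1(b), with $y_*=r_U$, gives a point where $r_-=r_L+o(1)$ and $r_+=r_H+o(1)$. ∎

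## Summary and conclusion

We studied a noisy excitable unit with a minimal IEI and positive feedback spread over large time scales. Whether its two activity states are permanent depends on the tail of the feedback, which the self-consistency condition does not see.

If the weight of time scales beyond $t$ is $o(1/\log t)$, the stationary state is unique on compact parts of the bistable region. The rate then depends continuously on the noise intensity, in agreement with the gradual control of occupation found in [2]. This includes all power laws, even those that violate square summability.

If the feedback fades slowly in the sense of Eq. (5), each extremal stationary state is concentrated near a single self-consistent solution. The rate must then jump, and two stationary states coexist at the jump. Just below the deterministic bistable range, this first-order transition of a single unit is induced by the noise.

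Our criteria leave open the tails between $A/\log t$ and $(\log\log t)^\gamma/\log t$ with $\gamma>1$. We have not treated uniqueness at the folds of Eq. (4) or the case $t_*=0$, and we have not shown that $X^+$ and $X^-$ are the only ergodic states at a coexistence point.
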